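# The Price of Symmetry in MMD Flows: A Sharp Volume Obstruction and the Optimal Order of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** SyMOT-Flow trains a flow of clamped affine coupling blocks on the sum of a forward and a backward maximum mean discrepancy (MMD). We determine how much depth the backward term costs, for the population loss in dimension $d\ge2$ and subnets of unrestricted size. For uniformly bounded densities on the cube, either term alone can be made arbitrarily small at constant depth. Bringing their sum below $\epsilon$ takes, in the worst case, $\Theta(\log\log(1/\epsilon))$ blocks for Gaussian kernels and $\Theta(\log(1/\epsilon))$ blocks for Matérn kernels. We also identify the pairs of densities $p,q$ for which bounded depth suffices. Let $\Delta$ be the $\infty$-Wasserstein distance between the law of $\log p$ under $p$ and the law of $\log q$ under $q$. The least bound on the absolute log-Jacobian determinant under which the symmetric loss can tend to zero lies between $\Delta/2$ and $\Delta$, and both constants are optimal.

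**Keywords.** Normalizing Flow, Maximum Mean Discrepancy, Optimal Transport, Depth Lower Bound.

**MSC codes.** 68T07, 49Q22, 41A25

## 1. Introduction

An invertible network that carries a distribution $p$ to a distribution $q$ can be run in reverse to carry $q$ to $p$. This makes normalizing flows attractive for tasks such as translation between two imaging modalities. When the first match is only approximate, the second may be poor, so it is natural to train both directions together.

The expressive power of coupling flows [6, 11] has mostly been studied one direction at a time. Teshima et al. [18] proved universality, and Koehler, Mehta and Risteski [12] showed that three blocks with unbounded scaling suffice in Wasserstein distance. Draxler et al. [7] showed that flows with constant Jacobian determinant are not universal in KL divergence. Verine et al. [20] gave total variation lower bounds for bi-Lipschitz flows, and Cornish et al. [3] gave obstructions from the topology of the supports. Iske and Schönlieb [10] recovered $L^1$ universality by letting the Lipschitz constants grow. One-directional volume constraints are classically tied to majorization [5, 15].

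The MMD [8] is much weaker than KL divergence or total variation, and it is used to relax the marginal constraints of optimal transport (OT) [14, 16]. Kong and Chaudhuri [13] reached MMD accuracy $\epsilon$ with $O(\log(1/\epsilon))$ residual blocks. They assume a finite-dimensional feature map, which excludes the Gaussian kernel. In SyMOT-Flow, Xiong, Ding and Zhang [21] combined a transport cost with the symmetric loss

$$d_{\rm MMD}(T,p,q)=\mathrm{MMD}(T_\sharp p,q)+\mathrm{MMD}(p,T^{-1}_\sharp q).$$

The proof of their existence theorem adapts [13] and arrives at $O(\log(1/\epsilon))$ layers for the forward term. It then bounds the backward term by the forward one, so that symmetry appears to cost nothing.

In this paper we find the true cost for the architecture of [21]. Its blocks have a clamp $\gamma$, which limits the log-Jacobian determinant to $\kappa=\gamma d/2$ per block. Our results hold for $d\ge2$ and translation-invariant kernels with positive continuous spectral density.

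1. **A sharp obstruction (Theorem 4.1).** An exact transport satisfies $\log p(x)-\log q(Tx)=\log|\det DT(x)|$, so its log-Jacobian determinant has supremum norm at least $\Delta$. Matching in MMD in one direction can avoid this obstruction entirely. Matching in both directions can save at most a factor $2$, and this factor is optimal. In particular, bounded depth suffices if and only if $\Delta<\infty$.

2. **The optimal order of depth (Theorem 4.5).** For densities on the cube bounded by $B\ge2$, each direction alone needs at most $4+\kappa^{-1}\log B$ blocks at every accuracy. For the symmetric loss, the worst-case depth as $\epsilon\to0$ is of order $\kappa^{-1}\log\log(1/\epsilon)$ with Gaussian kernels and $\kappa^{-1}\log(1/\epsilon)$ with Matérn kernels. On this class, the layer count of [21] can therefore be improved exponentially for Gaussian kernels and no further. For Matérn kernels its order cannot be improved.

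Our lower bounds differ from those of [7, 20] in that they hold for a weak metric. They differ from those of [3] in that they hold for two densities with the same support. They use only a bound on the Jacobian determinant. The upper bounds count blocks, and do not control the size or the Lipschitz constants of the subnets.

Section 2 fixes notation and recalls standard facts. Section 3 replaces flows by a convex set of pairs of measures. Section 4 proves the two theorems, Section 5 gives examples, and Section 6 concludes.

## 2. Definitions and Lemmas

Throughout, $d\ge2$ and $p,q$ are probability densities on $\mathbb R^d$, identified with the corresponding measures. We write $|E|$ for Lebesgue measure, $\|\zeta\|_1$ for the total variation norm and $J_T=|\det DT|$. Let $\Omega=[0,1]^d$, and let $\mathcal P_B$ be the set of densities supported in $\Omega$ and bounded by $B$.

We use two classical facts.

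- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *Markov's polynomial inequality.* If $\deg S\le j$ and $I$ is a compact interval, then $\max_I|S'|\le 2j^2|I|^{-1}\max_I|S|$.

### 2.1 Maximum Mean Discrepancy (MMD)

We always assume that

$$k(x,y)=\int e^{i\xi\cdot(x-y)}\hat k(\xi)\,d\xi,$$

where $\hat k$ is an even, continuous, strictly positive probability density. For a finite signed measure $\zeta$, put

$$\|\zeta\|_k^2=\iint k\,d\zeta\,d\zeta=\int|\hat\zeta|^2\,\hat k\,d\xi .$$

Then $\|\zeta\|_k\le\|\zeta\|_1$ and $\mathrm{MMD}(p,q)=\|p-q\|_k$.

**Definition 2.1.** The kernel is *Gaussian* if it is a finite convex combination of kernels $\exp(-|x-y|^2/2\ell^2)$. It is *of Matérn type with exponent $r$* if $\hat k(\xi)\ge c(1+|\xi|)^{-2r}$ for some $c>0$.

Our kernels are bounded, continuous and integrally strictly positive definite, and they vanish at infinity. Hence the following result applies.

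**Lemma 2.2** ([17]). *For probability measures on $\mathbb R^d$, $\mathrm{MMD}(p_n,p)\to0$ if and only if $p_n\to p$ weakly.*

### 2.2 Optimal Transport (OT)

Let $\Pi(p,q)$ denote the set of couplings of $p$ and $q$.

**Definition 2.3.** Let $U=\log p(X)$ with $X\sim p$, and $V=\log q(Z)$ with $Z\sim q$. We define $\Delta(p,q)\in[0,\infty]$ as the infimum of $\operatorname{ess\,sup}|U-V|$ over all couplings of $U$ and $V$.

Up to sign, the law of $U$ is the information spectrum of $p$ [9]. The quantile coupling attains the infimum. Thus $\Delta\le D$ if and only if

$$\mathbb P(U>t+D)\le\mathbb P(V>t)\quad\text{and}\quad\mathbb P(V>t+D)\le\mathbb P(U>t)\qquad\text{for all }t\in\mathbb R. \tag{2.1}$$

## 3. Our Method

### 3.1 Invertible Neural Networks (INNs)

Write $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1,d_2\ge1$. As in [21], a block acting on $x''$ is

$$(x',x'')\mapsto\big(x',\;x''\odot\exp(\gamma\tanh \mathbf s(x'))+\mathbf t(x')\big),$$

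where $\gamma>0$ is fixed. We allow arbitrary smooth subnets $\mathbf s,\mathbf t$. Blocks acting on $x'$ are defined symmetrically.

For even $K$, let $\mathcal T_K$ be the set of compositions of $K$ blocks in which the odd-numbered blocks act on $x''$ and the even-numbered ones on $x'$. Let $\mathrm{Diff}_m$ be the set of $C^1$ diffeomorphisms of $\mathbb R^d$ with $|\log J_T|\le m$. Then

$$\mathcal T_K\subset\mathrm{Diff}_{K\kappa},\qquad\kappa=\gamma d/2. \tag{3.1}$$

### 3.2 Loss function

We study the following quantities, with the convention $\inf\emptyset=\infty$:

$$
\begin{aligned}
K_\epsilon(p,q)&=\inf\{K\text{ even}: d_{\rm MMD}(T,p,q)<\epsilon\text{ for some }T\in\mathcal T_K\},\\
K_0(p,q)&=\sup_{\epsilon>0}K_\epsilon(p,q),\\
m_{\rm sym}(p,q)&=\inf\{m\ge0:\ \inf_{T\in\mathrm{Diff}_m}d_{\rm MMD}(T,p,q)=0\}.
\end{aligned}
$$

The depths $K_0^{\to}$ and $K_0^{\leftarrow}$ are defined like $K_0$, using only the forward or only the backward term.

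### 3.3 From flows to pairs of measures

A diffeomorphism $T$ defines two measures on its graph,

$$\mu_T=(\mathrm{id},T)_\sharp\mathrm{Leb},\qquad\nu_T=(T^{-1},\mathrm{id})_\sharp\mathrm{Leb}=J_T(x)\,\mu_T .$$

Its forward plan is $p(x)\mu_T$ and its backward plan is $q(z)\nu_T$. This motivates the following definition.

**Definition 3.1.** Two Radon measures $(\mu,\nu)$ on $\mathbb R^d\times\mathbb R^d$ form an *$m$-pair* if the first marginal of $\mu$ and the second marginal of $\nu$ are at most Lebesgue measure, and

$$e^{-m}\mu\le\nu\le e^m\mu .$$

The pair *matches* $(p,q)$ if $p\mu:=p(x)\mu$ and $q\nu:=q(z)\nu$ both belong to $\Pi(p,q)$.

**Lemma 3.2.** *Every sequence of $m$-pairs $(\mu_n,\nu_n)$ has a subsequence converging vaguely to an $m$-pair $(\mu,\nu)$. Along it, $p\mu_n\to p\mu$ and $q\nu_n\to q\nu$ vaguely.*

*Proof.* The marginal bounds make the measures locally uniformly bounded, and the defining inequalities pass to vague limits. The last claim is immediate for weights in $C_c$. It extends to $L^1$ because $\|(p-\tilde p)\mu_n\|_1\le\|p-\tilde p\|_1$, with the corresponding bounds for $\mu$, $\nu_n$ and $\nu$. ∎

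The next lemma is a converse. It combines approximation of plans by rearranged cubes [2] with routing along rows and columns, in the spirit of [1] and of the lattice encoding in [12].

**Lemma 3.3.** *Let $(\mu,\nu)$ be an $m$-pair, and let $K$ be even with $(K-2)\kappa>m$. There are $T_n\in\mathcal T_K$ such that*

- *$(\mathrm{id},T_n)_\sharp p\to p\mu$ weakly whenever $\int p\,d\mu=1$, and*
- *$(T_n^{-1},\mathrm{id})_\sharp q\to q\nu$ weakly whenever $\int q\,d\nu=1$.*

*The least admissible $K$ satisfies $4\le K\le4+m/\kappa$.*

*Proof.* **Step 1: tiles.** Partition $[-n,n)^d$ into cubes $C_i$ of side $1/n$. The numbers $\mu_{ij}=\mu(C_i\times C_j)$ and $\nu_{ij}=\nu(C_i\times C_j)$ vanish together, and we ignore the indices where they do. We have $\sum_j\mu_{ij}\le|C_i|$ and $\sum_i\nu_{ij}\le|C_j|$. So there are disjoint open slabs $S_{ij}\subset C_i$ of volume $\mu_{ij}$, and disjoint open slabs $\tilde S_{ij}\subset C_j$ of volume $\nu_{ij}$. Put $a_{ij}=(\nu_{ij}/\mu_{ij})^{1/d}$. Then

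$$|\log a_{ij}|<(K-2)\gamma/2. \tag{3.2}$$

A *grid cube* in $\mathbb R^{d_1}$ or $\mathbb R^{d_2}$ is a closed cube of side $h$ centered on the lattice of spacing $h+h^2$. Distinct grid cubes are disjoint. For each $ij$ we use two kinds of tiles.

- A source tile is $E'\times E''$, where $E'$ is a grid cube and $E''$ is a closed cube of side $h/a_{ij}$.
- A target tile is $F'\times F''$, where $F'$ is a closed cube of side $a_{ij}h$ and $F''$ is a grid cube.

As $h\to0$, disjoint source tiles fill all but a vanishing fraction of $S_{ij}$, and disjoint target tiles do the same for $\tilde S_{ij}$. The ratio of the tile volumes is $a_{ij}^d=|\tilde S_{ij}|/|S_{ij}|$, so the ratio of the two counts tends to one.

Fix a small $h$, discard the surplus tiles and pair off the rest. We obtain disjoint source tiles $E_l$, disjoint target tiles $F_l$ and ratios $a_l$. Those of type $ij$ fill at least a fraction $1-1/n$ of both slabs.

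**Step 2: routing.** Tiles with the same factor $E'_l$ have disjoint factors $E_l''$. Assign to the finitely many grid cubes $E_l'$ vectors $u(E'_l)$ so far apart that the cubes $G''_l=E''_l+u(E'_l)$ are pairwise disjoint. Likewise, choose vectors $v(F''_l)$ so that the cubes $G'_l=F'_l+v(F''_l)$ are pairwise disjoint.

A smooth function can take prescribed constant values on finitely many disjoint compact sets. Hence block $1$ can map every $E_l$ onto $E'_l\times G''_l$, and block $K$ can map every $G'_l\times F''_l$ onto $F_l$.

Suppose the boxes entering a block have pairwise disjoint projections on its conditioning variable, as is the case for block $2$. By (3.2), the block can scale the active factor of the $l$-th box by $a_l^{2/(K-2)}$ and put it in any position.

In blocks $2,\dots,K-2$ we choose disjoint positions, so that the next block is in the same situation. In block $K-2$ these positions are the $G'_l$. In block $K-1$ we choose the positions $F''_l$. The sizes agree because each factor has been scaled $(K-2)/2$ times. The resulting $T_n\in\mathcal T_K$ maps every $E_l$ onto $F_l$.

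**Step 3: the limit.** By construction,

$$\mu_{T_n}(C_i\times C_j)\ge(1-\tfrac1n)\mu_{ij},\qquad\nu_{T_n}(C_i\times C_j)\ge(1-\tfrac1n)\nu_{ij}.$$

Testing with nonnegative functions in $C_c$ shows that every limit pair $(\bar\mu,\bar\nu)$ given by Lemma 3.2 satisfies $\bar\mu\ge\mu$ and $\bar\nu\ge\nu$. The mass of $p\bar\mu$ is at most one. So if $\int p\,d\mu=1$, then $p\bar\mu=p\mu$. The probability measures $p\mu_{T_n}$ therefore converge vaguely, hence weakly, to the probability measure $p\mu$. The same argument applies to $q\nu_{T_n}$. ∎

**Proposition 3.4.** *The number $m_{\rm sym}(p,q)$ is the infimum of all $m$ for which some $m$-pair matches $(p,q)$. Moreover,*

$$m_{\rm sym}/\kappa\le K_0\le 4+m_{\rm sym}/\kappa .$$

*Proof.* Call this infimum $\bar m$. Suppose $T_n\in\mathrm{Diff}_m$ and $d_{\rm MMD}(T_n,p,q)\to0$. By Lemma 2.2, the marginals of $p\mu_{T_n}$ and of $q\nu_{T_n}$ converge weakly to $p$ and $q$. Both sequences are therefore tight, and the limit pair of Lemma 3.2 matches $(p,q)$. Together with (3.1) and Lemma 3.3, this gives

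$$\bar m\le m_{\rm sym}\le\kappa K_0\le\bar m+4\kappa .$$

Neither $\bar m$ nor $m_{\rm sym}$ depends on $\gamma$. Letting $\gamma\to0$ shows that they are equal. ∎

**Remark 3.5.** If the subnets converge locally uniformly, the flows and their inverses converge pointwise. Our upper bounds therefore hold for any class of neural subnets that is dense in the continuous functions on compact sets.

## 4. Theoretical Analysis

We first decide when bounded depth suffices. The forward and backward plans of a matching pair may differ, so the change of variables formula gives no pointwise bound on $p(x)/q(z)$. We use instead that the two plans have the same marginals.

**Theorem 4.1.** *For all probability densities $p,q$ on $\mathbb R^d$,*

$$\tfrac12\Delta(p,q)\le m_{\rm sym}(p,q)\le\Delta(p,q),$$

*and neither constant can be improved. Consequently,*

$$\frac{\Delta(p,q)}{2\kappa}\le K_0(p,q)\le4+\frac{\Delta(p,q)}{\kappa}.$$

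*Proof.* We use Proposition 3.4. The optimality of the constants is shown in Section 5.1.

**Upper bound.** Assume $\Delta<\infty$, and let $(U,V)$ be the quantile coupling. Draw $X$ from $p$ conditioned on $\log p(X)=U$, and $Z$ from $q$ conditioned on $\log q(Z)=V$. The law $\pi$ of $(X,Z)$ lies in $\Pi(p,q)$, and $|\log p(x)-\log q(z)|\le\Delta$ holds $\pi$-almost everywhere. Hence $(\pi/p(x),\pi/q(z))$ is a matching $\Delta$-pair.

**Lower bound.** Let $(\mu,\nu)$ be a matching $m$-pair. We may assume $m>0$. Put $M=e^m$, $\alpha=p\mu$ and $\beta=q\nu$. Both couplings are carried by $\{p>0\}\times\{q>0\}$. Fix $t\in\mathbb R$, and on this set write

$$u=\log p(x)-t,\qquad v=\log q(z)-t.$$

Then $\alpha=\rho\beta$, where

$$M^{-1}e^{u-v}\le\rho\le Me^{u-v}. \tag{4.1}$$

Define

$$f(u)=\begin{cases}0,&u\le0,\\ M,&0<u\le m,\\ M+1,&u>m,\end{cases}\qquad g(v)=\begin{cases}0,&v\le-m,\\ 1,&-m<v\le0,\\ M+1,&v>0.\end{cases}$$

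We claim that

$$\big(f(u)-g(v)\big)(\rho-1)\ \ge\ (M^2-1)\big(\mathbf 1_{u>m}-\mathbf 1_{v>-m}\big). \tag{4.2}$$

The table checks all nine cases.

| $u$ | $v$ | $f-g$ | bound from (4.1) | right side of (4.2) |
|---|---|---|---|---|
| $>m$ | $\le-m$ | $M+1$ | $\rho\ge M$ | $M^2-1$ |
| $>m$ | $(-m,0]$ | $M$ | $\rho\ge1$ | $0$ |
| $>m$ | $>0$ | $0$ | not needed | $0$ |
| $(0,m]$ | $\le-m$ | $M$ | $\rho\ge1$ | $0$ |
| $(0,m]$ | $(-m,0]$ | $M-1$ | $\rho\ge0$ | $1-M^2$ |
| $(0,m]$ | $>0$ | $-1$ | $\rho\le M^2$ | $1-M^2$ |
| $\le0$ | $\le-m$ | $0$ | not needed | $0$ |
| $\le0$ | $(-m,0]$ | $-1$ | $\rho\le M^2$ | $1-M^2$ |
| $\le0$ | $>0$ | $-(M+1)$ | $\rho\le M$ | $1-M^2$ |

Integrate (4.2) against $\beta$. The left side becomes $\int(f-g)\,d(\alpha-\beta)$. This is zero, because $f$ depends only on $x$, $g$ depends only on $z$, and $\alpha,\beta$ have the same marginals. Therefore

$$\mathbb P(U>t+m)\le\mathbb P(V>t-m)\qquad\text{for all }t.$$

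Exchanging the roles of $(p,\mu)$ and $(q,\nu)$ gives the other half of (2.1). Hence $\Delta\le2m$. ∎

When $\Delta=\infty$, the depth must grow as $\epsilon\to0$. We quantify this for the pair

$$p_*=\mathbf 1_\Omega,\qquad q_*(z)=2z_1\mathbf 1_\Omega(z),$$

where $z_1$ is the first scalar coordinate. Both densities lie in $\mathcal P_2$.

**Lemma 4.2.** *There are $c,C>0$ depending only on $d$ such that, for all $M\ge1$ and $T\in\mathrm{Diff}_{\log M}$,*

$$d_{\rm MMD}(T,p_*,q_*)\ge cM^{-4}\min_{|\xi|\le CM^4}\hat k(\xi)^{1/2}.$$

*Proof.* Let $\zeta_1=T_\sharp p_*-q_*$ and $\zeta_2=T^{-1}_\sharp q_*-p_*$. Let $\delta$ be the supremum of $|\int\phi\,d\zeta_i|$ over $i=1,2$ and all $1$-Lipschitz $\phi$ supported in $[-1,2]^d$.

For a closed set $S\subset\Omega$ and $0<h\le1$, let $S^h$ be the $h$-neighborhood of $S$ in the maximum norm. The function $(h-\mathrm{dist}_\infty(\cdot,S))_+$ is an admissible $\phi$, and it lies between $h\mathbf 1_S$ and $h\mathbf 1_{S^h}$.

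Put $a=1/(36M)$ and $b=a/(4\cdot3^dM)$. The strip $E=\{z\in\Omega:a\le z_1\le2a\}$ has volume $a$. Split it into $E_1,E_2,E_3$ according to whether $T^{-1}z$ lies in $\Omega$, in $\Omega^b\setminus\Omega$, or outside $\Omega^b$.

Testing $\zeta_1$ with $S=E$ and $h=a$ gives

$$|E_1|\le M\,T_\sharp p_*(E)\le M(9a^2+\delta/a)=a/4+M\delta/a.$$

The Jacobian bound gives

$$|E_2|\le M\big((1+2b)^d-1\big)\le3^dMb=a/4.$$

Testing $\zeta_2$ with $S=\Omega$ and $h=b$ gives

$$2a|E_3|\le q_*(E_3)\le\delta/b.$$

Adding these bounds yields $a/2\le\delta\,\big(M/a+1/(2ab)\big)$. Hence $\delta\ge c_dM^{-4}$.

We pass to the MMD by a standard smoothing argument, as in [19]. Take a Schwartz function $\chi$ with $\int\chi=1$ and $\hat\chi$ supported in the unit ball. For admissible $\phi$, let $\phi_L=\phi*L^d\chi(L\,\cdot)$. Then $\|\phi-\phi_L\|_\infty\le C_d/L$ and $\|\phi_L\|_2\le C_d$, and $\hat\phi_L$ is supported in $\{|\xi|\le L\}$. Parseval's identity and the Cauchy–Schwarz inequality give

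$$\delta\le \frac{C'_d}{L}+C'_d\,\frac{d_{\rm MMD}(T,p_*,q_*)}{\min_{|\xi|\le L}\hat k(\xi)^{1/2}}.$$

Take $L$ to be a sufficiently large multiple of $M^4$. ∎

For Gaussian kernels, a matching upper bound requires exponentially small error at polynomial volume distortion. The proof above shows the difficulty: a region where $q$ is small must have a preimage, and this creates an error in one direction or the other. We will place that error where its moments can be cancelled by reweighting $p$ or $q$.

The next lemma provides enough room at every density level. It uses Auerbach bases much as well-conditioned bases are used in $\ell_1$ regression [4]. Let $Q=[-1,2]\times[0,1]^{d-1}$, so that $|Q|=3$. A *step density* is one that is constant on the cells of a uniform grid of $\Omega$.

**Lemma 4.3.** *Let $q\in\mathcal P_B$ be a step density, $n\ge12$ and $R=128Bn^3$. There is a Borel function $w:Q\to[0,1]$ such that*

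1. *$q\le Rw$;*
2. *$\int_Q|P|\,w\le R\int|P|\,q$ for every polynomial $P$ of degree at most $n$;*
3. *$|\{t/R\le w\le Rt\}|\ge1/R$ for every $t\in[2^{-n},1]$.*

*Proof.* Write points of $Q$ as $(s,y)$ with $s\in[-1,2]$, and let $\bar q(y)=\int q(s,y)\,ds\le B$. Put $w=0$ on lines where $\bar q=0$. On every other line,

$$\|P\|_y=\bar q(y)^{-1}\int|P(s)|\,q(s,y)\,ds$$

is a norm on univariate polynomials of degree at most $n$. Only finitely many different norms occur. For each of them choose an Auerbach basis $P_0,\dots,P_n$, and set $N=(1+\sum_iP_i^2)^{1/2}$. Then

$$|P(s)|\le\sqrt{n+1}\,\|P\|_y\,N(s,y),\qquad\int Nq\,ds\le(n+2)\,\bar q(y). \tag{4.3}$$

Define

$$w=B^{-1}\max(q,\ \bar q/N).$$

Then $w\le1$, and property 1 holds. Since $B\ge1$, (4.3) gives $\int_{-1}^2|P|w\,ds\le(1+3\sqrt{n+1})\int|P|q\,ds$ on each line. Integrating in $y$ proves property 2.

For property 3, put $\tau=2(n+2)/t$ and $Y=\{\bar q\ge1/2\}$, and let

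$$G=\{(s,y)\in Q:\ y\in Y,\ N\le\tau\}.$$

The lines over $Y$ carry at least half of the mass of $q$. By (4.3), $G$ contains at least half of the mass of each such line. Hence $|G|\ge1/(4B)$.

Apply (4.3) to $P=(2s-1)^n$, which has norm at most one. Since $n\ge12$, at $s=-1$ and $s=2$ we obtain

$$N\ge 3^n/\sqrt{n+1}>2^{n+1}(n+2)\ge\tau.$$

For $y\in Y$, the function $N^2$ is a polynomial in $s$ of degree at most $2n$. So the section $G_y$ has at most $n$ components of positive length, and $N=\tau$ at their endpoints. The longest component $I$ has $|I|\ge|G_y|/n$. Markov's inequality gives $|\partial_sN^2|\le8n^2\tau^2/|I|$ on $I$. Thus $N\ge\tau/2$ on a subinterval of length $|I|/(16n^2)$.

It follows that $E=G\cap\{N\ge\tau/2\}$ satisfies

$$|E|\ge|G|/(16n^3)\ge2/R .$$

By (4.3), $\int_Eq\le2(n+2)/\tau=t$. So $q\le Rt$ on a subset of $E$ of volume at least $1/R$. On that subset,

$$t/R\le 1/(2B\tau)\le w\le\max(Rt,2/\tau)=Rt.\qquad∎$$

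**Lemma 4.4.** *Let $p,q\in\mathcal P_B$ be step densities, $n\ge12$ and $R=128Bn^3$. There is a $\log(8R^{15})$-pair on $Q\times Q$ with $\int p\,d\mu=\int q\,d\nu=1$ and the following property. The second marginal of $p\mu$ equals $q+\zeta+\zeta'$, where $\zeta$ is supported in $Q$, annihilates all polynomials of degree at most $n$, and*

$$\|\zeta\|_1\le1,\qquad\|\zeta'\|_1\le2^{-n}.$$

*The first marginal of $q\nu$ differs from $p$ in the same way.*

*Proof.* Take $w_p,w_q$ from Lemma 4.3. With $\psi(r)=\min(r,1/r)$, define

$$a=\max(w_p,2^{-n}),\qquad b=\max(w_q,2^{-n}),\qquad\omega(x,z)=\psi\big(a(x)/b(z)\big).$$

Put $\delta=1/(2R^4)$. We construct a density $\mu$ on $Q\times Q$ that has the required forward marginal, satisfies $\int\mu(x,z)\,dz=1$ for all $x\in Q$, and obeys

$$\delta^2R^{-1}\omega\le\mu\le R^2\delta^{-1}\omega. \tag{4.4}$$

This suffices. Indeed, $\omega$ is unchanged when $(p,x)$ and $(q,z)$ are exchanged, so the same construction gives $\nu$ with the same bounds. The ratios $\mu/\nu$ and $\nu/\mu$ are then at most $R^3\delta^{-3}=8R^{15}$.

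**Step 1: pairing the levels.** Let

$$\theta(x)=\min(1,a(x)/\delta),\qquad\tilde\omega(x,z)=\psi\big(\theta(x)/b(z)\big),\qquad A(x)=\int_Q\tilde\omega\,dz .$$

Since $a\le\theta\le a/\delta$, we have $\delta\omega\le\tilde\omega\le\omega/\delta$. Property 3 of $w_q$, with $t=\theta(x)$, gives a set of volume at least $1/R$ on which $\tilde\omega(x,\cdot)\ge1/R$. Hence $R^{-2}\le A\le3$.

Put $\eta(x)=\delta$ if $a(x)\ge\delta$, and $\eta(x)=1$ otherwise. In both cases, property 1 of $w_p$ gives $\eta p\le R\delta\theta$. Since $\tilde\omega\le b/\theta$,

$$\sigma(z):=\int_\Omega\eta(x)p(x)\frac{\tilde\omega(x,z)}{A(x)}\,dx\le R^3\delta\,b(z)=\frac{b(z)}{2R}.$$

**Step 2: cancelling the moments.** Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0=\sigma\mathbf 1_{\{w_q\ge2^{-n}\}}$, and let $s_i=\int\sigma_i$. Then $s_1\le2^{-n-1}$ and $\sigma_0\le w_q/(2R)$. By property 2,

$$\Big|\int P\sigma_0\Big|\le\frac12\int|P|\,q\qquad\text{whenever }\deg P\le n .$$

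The Hahn–Banach theorem in $L^1(q)$ gives a function $h$ with $|h|\le1/2$ and $\int P\sigma_0=\int Phq$ for all these $P$. In particular, $s_0=\int hq\le1/2$. So

$$\tilde q=\frac{(1-h)\,q}{1-s_0}$$

is a probability density with $\tilde q\le3q$. Define

$$\mu(x,z)=\eta(x)\frac{\tilde\omega(x,z)}{A(x)}+(1-\eta(x))\,\tilde q(z).$$

Then $\int\mu\,dz=1$. Since $\int\eta p=s_0+s_1$, the second marginal of $p\mu$ is

$$\sigma+(1-s_0-s_1)\tilde q=q+(\sigma_0-hq)+(\sigma_1-s_1\tilde q).$$

The last two terms are the required $\zeta$ and $\zeta'$.

**Step 3: the bounds (4.4).** From below, $\mu\ge\delta\tilde\omega/3\ge\delta^2\omega/R$. From above, $\tilde\omega/A\le R^2\tilde\omega$. Where $\eta<1$ we have $\theta=1$ and $\tilde\omega=b$, so there $\tilde q\le3Rb\le R^2\tilde\omega$. Hence $\mu\le R^2\tilde\omega\le R^2\omega/\delta$. ∎

We can now determine the order of the depth.

**Theorem 4.5.** *Let $B\ge2$. There are $C,\epsilon_0>0$, depending only on $k,d,B$, such that the following hold for $0<\epsilon<\epsilon_0$.*

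*(i) For all $p,q\in\mathcal P_B$, both $K_0^{\to}(p,q)$ and $K_0^{\leftarrow}(p,q)$ are at most $4+\kappa^{-1}\log B$.*

*(ii) If $k$ is Gaussian, then*

$$\frac{\frac18\log\log\frac1\epsilon-C}{\kappa}\le K_\epsilon(p_*,q_*)\le\sup_{p,q\in\mathcal P_B}K_\epsilon(p,q)\le4+\frac{45\log\log\frac1\epsilon+C}{\kappa}.$$

*(iii) If $k$ is of Matérn type with exponent $r$, then*

$$\frac{\frac1{4(r+1)}\log\frac1\epsilon-C}{\kappa}\le K_\epsilon(p_*,q_*)\le\sup_{p,q\in\mathcal P_B}K_\epsilon(p,q)\le4+\frac{\log(5B/\epsilon)}{\kappa}.$$

*Proof.* **Part (i).** The densities $\mu=\mathbf 1_\Omega(x)q(z)$ and $\nu=\mu/B$ form a $(\log B)$-pair with $p\mu=p\otimes q$. Apply Lemma 3.3. For the backward term, use $\nu=p(x)\mathbf 1_\Omega(z)$ and $\mu=\nu/B$.

**Lower bounds.** Suppose $T\in\mathcal T_K$ has $d_{\rm MMD}(T,p_*,q_*)<\epsilon$, and apply Lemma 4.2 with $M=e^{K\kappa}$. For a Gaussian kernel, $\hat k(\xi)\ge ce^{-C|\xi|^2}$, so $\epsilon>\exp(-C'M^8)$. For a kernel of Matérn type, $\epsilon>c'M^{-4(r+1)}$. Taking logarithms gives both claims.

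**Upper bound in (iii).** Let $\eta=\epsilon/5$, and on $\Omega\times\Omega$ put

$$\mu=(1-\eta)q(z)+\eta,\qquad\nu=(1-\eta)p(x)+\eta .$$

Both densities lie in $[\eta,B]$, so they form a $\log(B/\eta)$-pair. The forward and backward marginals differ from $q$ and $p$ by at most $2\eta$ each in $\|\cdot\|_1$. Apply Lemmas 3.3 and 2.2.

**Upper bound in (ii).** For every $T$,

$$|d_{\rm MMD}(T,p,q)-d_{\rm MMD}(T,\tilde p,\tilde q)|\le2\|p-\tilde p\|_1+2\|q-\tilde q\|_1. \tag{4.5}$$

By averaging on a fine grid, we may therefore replace $p,q$ by step densities in $\mathcal P_B$ at a cost of less than $\epsilon/2$. Apply Lemma 4.4 with $n=\lceil\log_2(8/\epsilon)\rceil$.

Let $D=\operatorname{diam}(Q)^2/(2\ell^2)$, where $\ell$ is the smallest bandwidth in $k$. In each Gaussian component, replace $e^{-t}$ by its Taylor polynomial of degree $n$. This approximates $k$ on $Q\times Q$, to within $D^{n+1}/(n+1)!$, by a polynomial of total degree at most $2n$ in $(x,y)$. Each monomial has degree at most $n$ in $x$ or in $y$, so $\zeta\otimes\zeta$ annihilates it. For small $\epsilon$ we conclude that

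$$\|\zeta\|_k^2\le \frac{D^{n+1}}{(n+1)!}\le4^{-n}.$$

The two marginal errors thus add up to at most $4\cdot2^{-n}\le\epsilon/2$ in MMD. Lemmas 3.3 and 2.2 give

$$K_\epsilon(p,q)\le4+\kappa^{-1}\log(8R^{15})=4+\kappa^{-1}\big(45\log n+15\log(128B)+\log8\big).\qquad∎$$

## 5. Illustrative Examples

### 5.1 Both constants in Theorem 4.1 are optimal

Let $p$ and $q$ be uniform on cubes of volumes $1$ and $e^a$, with $a>0$. Then $\Delta=a$. For any matching $m$-pair, (4.1) gives $1=\int\rho\,d\beta\ge e^{a-m}$. Hence $m_{\rm sym}=\Delta$.

For the other constant, fix $0<a<m$ and a small $\sigma>0$. Define two $2\times2$ matrices by

$$\beta_{21}=\frac\sigma{e^a-1},\qquad\beta_{12}=\frac\sigma{e^m-1},\qquad\beta_{11}=\beta_{22}=\frac{1-\beta_{12}-\beta_{21}}2,$$

$$\alpha=\beta+\sigma\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$

They have positive entries and the same row and column sums.

Let $p$ take the values $p_1=1$ and $p_2=e^a$ on disjoint boxes $X_1,X_2$ whose masses are the row sums. Let $q$ take the values $q_1=e^{-a}$ and $q_2=1$ on disjoint boxes $Z_1,Z_2$ whose masses are the column sums. Spread $\alpha_{ij}$ and $\beta_{ij}$ uniformly on $X_i\times Z_j$, and put $\mu=\alpha/p$ and $\nu=\beta/q$. The values of $d\mu/d\nu$ are

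$$\Big(\frac{\alpha_{ij}q_j}{\beta_{ij}p_i}\Big)_{ij}=\begin{pmatrix}e^{-a}(1-O(\sigma))&e^m\\ e^{-a}&e^{-a}(1-O(\sigma))\end{pmatrix}.$$

For small $\sigma$ this is a matching $m$-pair, so $m_{\rm sym}\le m$.

On the other hand, $p(X_2)-q(Z_2)=\beta_{21}-\beta_{12}>0$. Every coupling of $p$ and $q$ therefore charges $X_2\times Z_1$, where $\log p-\log q=2a$. So $\Delta=2a$. Letting $a\uparrow m$ shows that the constant $1/2$ cannot be increased.

### 5.2 Removing the reversed loss

The next result compares the OT relaxation with and without its backward terms at fixed depth.

**Corollary 5.1.** *Let $\gamma d>\log2$, let $c\ge0$ be a bounded continuous cost, and put $W=\min_{\pi\in\Pi(p_*,q_*)}\int c\,d\pi$. Then*

$$\lim_{\lambda\to\infty}\ \inf_{T\in\mathcal T_4}\Big[\int c(x,Tx)\,dp_*+\lambda\,\mathrm{MMD}(T_\sharp p_*,q_*)\Big]=W,$$

*whereas for every even $K$,*

$$\lim_{\lambda\to\infty}\ \inf_{T\in\mathcal T_K}\Big[\int c(x,Tx)\,dp_*+\int c(T^{-1}z,z)\,dq_*+\lambda\,d_{\rm MMD}(T,p_*,q_*)\Big]=+\infty .$$

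*Proof.* If $\pi$ is an optimal plan, then $(\pi,\pi/2)$ is a $(\log2)$-pair and $p_*\pi=\pi$. By Lemma 3.3, the first infimum is at most $W$ for every $\lambda$. Near-minimizers therefore have forward MMD of order $O(1/\lambda)$. Their plans are tight, and all limit plans lie in $\Pi(p_*,q_*)$. This gives the first limit. The second follows from Lemma 4.2. ∎

Along the four-block flows in this proof, the forward MMD tends to zero, while Lemma 4.2 keeps the backward MMD away from zero. So the inequality $\mathrm{MMD}(p,T^{-1}_\sharp q)\le\mathrm{MMD}(T_\sharp p,q)$ used in [21] is false. It remains false if the right side is composed with any modulus of continuity.

### 5.3 Variants of the model

**Smooth transports.** The analysis in [21] assumes that the optimal map is a diffeomorphism of a compact domain, which fails for $(p_*,q_*)$. Under that assumption $\Delta<\infty$, and Theorem 4.1 gives a depth independent of $\epsilon$ for each fixed pair of densities.

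The worst-case order is nevertheless unchanged. For the quadratic cost, the optimal map from $p_*$ to $q_\epsilon=(1-\epsilon)q_*+\epsilon p_*$ is the monotone rearrangement of the first coordinate, which is a smooth diffeomorphism of $\Omega$. Since $\|q_\epsilon-q_*\|_1=\epsilon/2$, (4.5) gives $K_\epsilon(p_*,q_\epsilon)\ge K_{2\epsilon}(p_*,q_*)$.

**Affine layers.** Permuting the channels between blocks preserves (3.1). If arbitrary invertible affine layers are inserted, as in Glow [11], we still have $\sup J_T\le e^{2K\kappa}\inf J_T$.

By Lemma 2.2, once the loss for $(p_*,q_*)$ is small, both push-forwards give mass at least $1/2$ to $(-1,2)^d$. Their densities are at most $1/\inf J_T$ and $2\sup J_T$. Hence $\inf J_T\le2\cdot3^d$ and $\sup J_T\ge1/(4\cdot3^d)$. Lemma 4.2 then applies with $M=4\cdot3^de^{2K\kappa}$. The lower bounds of Theorem 4.5 persist, with their leading constants halved.

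## 6. Conclusions

For clamped coupling flows, the backward MMD term changes which pairs of densities can be matched at a given depth. Up to an optimal factor of two, it restores the volume obstruction of exact transport. For uniformly bounded densities on the cube, it raises the worst-case depth from a constant to $\Theta(\log\log(1/\epsilon))$ for Gaussian kernels and to $\Theta(\log(1/\epsilon))$ for Matérn kernels. We have not determined the leading constants in these two rates, or the subnet size needed to attain them.
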